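# The Exponential Price of Collaboration between Layers: A Dynamic Analysis of Deep Convolutional Networks on Long-Range Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Min and Ruan proposed that gradient descent harms adversarial robustness by aligning adjacent layers, and measured this alignment by *co-correlation*. We show that in deep convolutional networks the harm can be exponential in the depth $L$, and we find the exponent. The task is to tell fixed nonnegative patterns, placed at a distance proportional to $L$ from the output unit, from a blank image. The network has ReLU activations, small stride-one filters, any number of channels and no hidden biases. Some such networks have a constant robust radius. Yet at large depth, every nonzero local minimizer of the weight-decay objective has co-correlation one and robust radius $e^{-\kappa_*L+o(L)}$, where $\kappa_*>0$ is an explicit relative entropy. From any positive initialization, the same holds for nonzero limits of small-step gradient descent, and for the limiting direction of unregularized gradient flow on the exponential loss. The layers agree on one filter, and the resulting receptive field peaks short of the pattern. We also treat global minimizers with hidden biases on bright-versus-dark data, and maximum-margin linear networks on arbitrary separable distant patterns.

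## 1 Introduction

The sensitivity of a composition of layers depends on the sensitivity of each layer and on how well the layers line up. Wang, Min and Ruan [1] named the second factor co-correlation. They analysed its growth during the first steps of training a two-layer network, observed the same growth in deep convolutional networks, and left the theory of deeper and more structured models open.

Depth is where their proposal matters most, because a small loss of robustness in each layer could compound. Known theorems on harmful implicit bias do not show such an effect. They concern two-layer networks, and the factor lost is the square root of the number of examples or clusters [2, 3, 4].

We prove that the loss does compound in convolutional networks that must detect a distant pattern on a blank background. Two training images suffice, and the patterns do not weaken as the depth grows. Our contributions are as follows.

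1. **An exponential law.** For deep ReLU networks without hidden biases, we determine the exact exponent of the robust radius at every nonzero local minimizer with weight decay, and at every nonzero limit of training from positive weights (Theorem 5.1). Width does not affect it. For one-dimensional inputs, the factor lost is exponential in the input length.
2. **Its mechanism.** At every nonzero stationary point with weight decay, each layer contributes a relative entropy, and the contributions add up without cancellation (Theorem 4.4). Multilayer perceptrons (MLPs) trained with weight decay on the same data also align, but keep a constant radius (Proposition 5.3).
3. **Extensions.** Exponential fragility persists at stationary points of nearly optimal margin exponent, however they are reached. It also holds for global minimizers with hidden biases on bright-versus-dark data, and for maximum-margin linear networks with arbitrary separable labels (Section 6).

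## 2 Related Works

### 2.1 Implicit Bias of Gradient Descent

Once its loss is small enough, gradient flow on a homogeneous network converges in direction to a KKT point of margin maximization [5, 6]. In fully connected linear networks the layers align and the Euclidean margin is maximized [7], so alignment costs no robustness.

Linear convolutional networks with full-width filters favour Fourier sparsity [8]. For small filters, Kohn et al. [9] identified a bias toward repeated filters. Jagadeesan et al. [10] showed that extra channels do not change the regularizer induced by a two-layer linear network on single-channel inputs. The collapse to one filter in our proof is a relative of these results. It also recalls Banach's theorem that a symmetric multilinear form attains its norm on equal arguments [11], and the square-root amplitudes in the analogous problem for symmetric quantum states [12]. Our subject is the robustness of the resulting network.

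### 2.2 Theoretical Investigation of Adversarial Robustness

The closest results are those of Vardi et al. [2], Frei et al. [3] and Li et al. [4], described above. Other work attributes sensitivity outside the span of the data to leftover initial weights [13, 14], which weight decay reduces. In our setting it is present at the weight-decay optimum.

Caro et al. [15] link local filters to high-frequency attacks, and Daniely and Mehalel [16] attack random convolutional networks. Soleymani et al. [17] construct batch-normalized networks with exponentially small adversarial radius. The random-walk picture of a receptive field is due to Luo et al. [18]. We know of no earlier proof that standard training selects exponentially fragile networks on patterns of fixed amplitude.

## 3 Preliminary

### 3.1 General Setting

Fix a spatial dimension $d\ge1$ and a filter radius $r\ge1$. Write $\Lambda_j=\{-rj,\dots,rj\}^d$ and $K=\Lambda_1$. Images are real functions on a periodic grid of side greater than $2rL$. Only the pixels in $\Lambda_L$ will affect the output.

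Fix $S=\{-R,\dots,R\}^d$ with $R\geq 1$, and fix $\alpha\in(-r,r)^d\setminus\{0\}$. Put $D=\lfloor\alpha L\rfloor$ and call $D+S$ the *window*.

**Assumption 3.1 (Long-Range Detection).** The positive examples are $x_i=\xi_i(\cdot-D)$, where $\xi_1,\dots,\xi_n$ are nonzero nonnegative patterns supported on $S$. The negative examples are $n_0\ge1$ copies of the blank image $0$.

All constants, error terms and thresholds for "large $L$" depend only on $d,r,\alpha,R$ and the labelled patterns. They do not depend on widths, weight decay or initialization.

### 3.2 Neural Networks and Robust Radius

Let $m_0=m_L=1$, and let the hidden widths $m_l\ge1$ be arbitrary. The weights $\theta$ consist of matrices $W_{l,k}\in\mathbb R^{m_l\times m_{l-1}}$ for $k\in K$. With $\sigma$ the ReLU, set
$$h_0=x,\qquad h_l(z)=\sigma\Big(\sum_kW_{l,k}h_{l-1}(z+k)\Big),\qquad F(x)=\sum_kW_{L,k}h_{L-1}(k).$$
The classifier $f=F+b$ predicts $+1$ exactly when $f>0$. Write $\|W_l\|^2=\sum_k\|W_{l,k}\|_F^2$. For the logistic or exponential loss $\ell$, the objective is
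$$J(\theta,b)=\sum_{(x,y)}\ell\big(yf(x)\big)+\frac\lambda2\|\theta\|^2,$$
where the sum runs over the training set. The *end-to-end filter* is
$$P_\theta(z)=\sum_{k_1+\dots+k_L=z}W_{L,k_L}\cdots W_{1,k_1}.$$
If $\theta\ge0$ and $x\ge0$ entrywise, then $F(x)=\langle P_\theta,x\rangle$.

**Definition 3.2 (Robust Radius).** $\operatorname{rad}(\theta)$ is the supremum of those $\varepsilon$ for which some $b$ correctly classifies the Euclidean $\varepsilon$-balls around all training points. It is zero if there is no such $\varepsilon$.

Since $b$ is optimized, a small radius cannot be blamed on a poor threshold.

### 3.3 Dirichlet Energy and Co-correlation

Following [1, 19], define
$$\mathfrak S(\phi)^2=\mathbb E\|\nabla\phi\|^2,\qquad \varrho_{\phi,\varphi}^2=\frac{\mathbb E\|\nabla(\phi\circ\varphi)\|^2}{\mathbb E\big[\|\nabla\phi(\varphi)\|^2\,\|\nabla\varphi\|^2\big]},$$
using operator norms of Jacobians. Here $\phi$ and $\varphi$ are adjacent blocks of layers acting on whole feature maps. To avoid ReLU kinks, we take expectations over any distribution of strictly positive images. For $\theta\geq0$ this gives $\mathfrak S(f)=\|P_\theta\|_2$.

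## 4 Measure the Robust Radius by Dirichlet Energy

Write $\gamma=\min_iF(x_i)$.

**Lemma 4.1.** *Under Assumption 3.1, if $\theta\ge0$ and $P=P_\theta\ne0$, then*
$$\frac{\gamma}{2\,\mathfrak S(f)}\le\operatorname{rad}(\theta)\le\frac{\gamma}{\mathfrak S(f)}.$$

*Proof.* Induction over layers gives $|F(x)-F(x')|\le\langle P,|x-x'|\rangle$. Taking $b=-\gamma/2$ gives the lower bound. Any valid threshold has $b>-\gamma$, and so labels $\gamma P/\|P\|_2^2$ as positive. This gives the upper bound. ∎

**Proposition 4.2 (Robust Networks Exist).** *Under Assumption 3.1, for large $L$ and any widths, there are strictly positive weights whose robust radius exceeds a positive constant.*

*Proof.* Use one channel. Give the first $R$ layers the all-ones filter, and let the others be shifts whose offsets sum to $D$. Then $P$ is a translate of a fixed filter and is at least $1$ on the window. Raise all zero weights slightly and apply Lemma 4.1. ∎

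### 4.1 Measure the Contribution of Each Layer

**Definition 4.3 (Mismatch).** For a probability vector $p$ on $K$ with entropy $H(p)$, put $\tilde p=\sqrt p/\|\sqrt p\|_1$ and
$$\kappa(p)=\mathrm{KL}(p\,\|\,\tilde p)=\log\|\sqrt p\|_1-\tfrac12H(p).$$
The mismatch of layer $l$ is
$$\kappa_l=\sum_w\frac{\|w\|_2^2}{\|W_l\|^2}\,\kappa\Big(\frac{w^2}{\|w\|_2^2}\Big),$$
where $w\in\mathbb R^K$ runs over its nonzero channel-to-channel filters.

Thus $\kappa(p)\ge0$, with equality exactly when $p$ is uniform on its support.

Call $(\theta,b)$ *stationary* if zero is a convex combination of backpropagated gradients of $J$, where each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. This includes all Clarke critical points [20].

**Theorem 4.4 (Mismatches Add Up).** *Under Assumption 3.1 with $\lambda>0$, every stationary point with $\theta\ne0$ has $\theta\ge0$ and*
$$\operatorname{rad}(\theta)\le(2rL+1)^{d/2}\,\max_i\|\xi_i\|_\infty\,\exp\Big(-\sum_{l=1}^L\kappa_l\Big).$$

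The proof is in Appendix A. Shifts have no mismatch, so it remains to find which filters training selects.

## 5 On Dynamics of Collaboration

### 5.1 Dynamics for the Convolutional Model

Let $\tau\in\mathbb R^d$ be the unique vector for which
$$p^*_k=e^{2\tau\cdot k}/Z^2,\qquad Z^2=\sum_{k\in K}e^{2\tau\cdot k},$$
has mean $\alpha$. Put
$$w^*=\sqrt{p^*},\qquad H_*=H(p^*),\qquad\kappa_*=\kappa(p^*),\qquad\beta=\frac{\sum_kk\,w_k^*}{\|w^*\|_1}.$$
Since $\alpha\ne0$, we have $\kappa_*>0$.

**Theorem 5.1 (Exponential Price of Collaboration).** *Let Assumption 3.1 hold, let $L$ be large, and let the widths be arbitrary. Let $\theta\ne0$ be any of the following:*

- *(a) the weights of a local minimizer of $J$, with $\lambda>0$;*
- *(b) the limit of gradient descent on $J$, with $\lambda>0$, strictly positive initial weights and a sufficiently small constant step;*
- *(c) the limit of $\theta(t)/\|\theta(t)\|$ under gradient flow on $J$, with $\lambda=0$, the exponential loss and strictly positive initial weights.*

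*The limits in (b) and (c) always exist, and the following hold.*

1. *There are unit vectors $a_l\ge0$ and a single filter $w>0$ such that $W_{l,k}=w_k\,a_la_{l-1}^{\top}$ for all $l,k$. Any two adjacent blocks have co-correlation one.*
2. *$w/\|w\|_2=w^*+o(1)$.*
3. *$\operatorname{rad}(\theta)=e^{-\kappa_*L+o(L)}$.*
4. *An image that is blank except for the pixel $\lfloor\beta L\rfloor$, of intensity $e^{-\kappa_*L+o(L)}$, scores at least as high as every positive example.*

The proof is in Appendix B. In (a) and (b), $\theta\ne0$ is automatic once $J$ is below the loss of the best constant predictor. By Lemma 4.1 and continuity, item 3 also holds at all sufficiently late times in (b) and (c). Training may start at the robust network of Proposition 4.2, in which case it creates the entire exponential loss.

**Interpretation.** At a stationary point, the share of the output carried by a weight is proportional to its *square*. The squared filter must therefore have mean offset close to $\alpha$ to reach the pattern. A perturbation, however, is propagated by the filter itself, whose mean offset tends to $\beta$. For small $\alpha$, Taylor expansion gives
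$$\beta=\frac\alpha2+O(|\alpha|^3),\qquad\kappa_*=\frac{3|\alpha|^2}{8r(r+1)}+O(|\alpha|^4).$$
The receptive field then peaks about halfway to the pattern, and the pattern is read through its exponentially small tail.

For example, take $d=r=1$ and $\alpha=5/7$. The limiting filter is proportional to $(1,2,4)$, and the receptive field peaks near $3L/7$. Each layer costs a factor $e^{\kappa_*}=2^{12/7}/3\approx1.094$.

With one channel, agreement between layers is also monotone throughout training.

**Proposition 5.2.** *Under Assumption 3.1, let all widths be one and all initial weights positive, and let the step $\eta$ satisfy $\eta\lambda<1$. For the filters $u,v$ of any two layers, $\max_k|\log(u_k/v_k)|$ never increases under gradient descent.*

### 5.2 Dynamics for the MLP Model

**Proposition 5.3.** *Under Assumption 3.1, replace the network by a ReLU MLP of any depth and widths, without hidden biases. In cases (a) and (b) with $\theta\ne0$, adjacent blocks have co-correlation one, and*
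$$\operatorname{rad}(\theta)\ge\frac{\min_i\|\xi_i\|_2^2}{2\sum_j\|\xi_j\|_2}.$$

Both propositions are proved in Appendix C. Alignment alone therefore does not imply fragility. In Theorem 5.1, the aligned layers amplify some perturbations more than they amplify the signal.

## 6 Beyond the Basic Setting

The next three results relax positivity of the initialization, the absence of hidden biases, and the form of the labels. They are proved in Appendices D–F.

**Theorem 6.1 (Stationary Points of Large Margin).** *Under Assumption 3.1, the maximum of $\gamma/\prod_l\|W_l\|$ over all weights is $e^{LH_*/2+o(L)}$. There is a constant $C$ such that, for $\lambda,\epsilon>0$, every nonzero stationary point with $\gamma/\prod_l\|W_l\|\ge e^{L(H_*/2-\epsilon)}$ satisfies*
$$\operatorname{rad}(\theta)\le e^{-(\kappa_*-C\sqrt\epsilon)L+o(L)}.$$

**Theorem 6.2 (Hidden Biases).** *Give every hidden channel a trainable, unpenalized bias, and let $\lambda>0$. In Assumption 3.1, allow the negative examples to be any fixed nonpositive patterns in the window. Suppose that some positive example is strictly positive on a translate of $K$. Then at every global minimizer of $J$, any two examples with opposite labels can be given the same output by perturbations of norm at most $e^{-\kappa_*L+o(L)}$.*

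**Theorem 6.3 (Arbitrary Separable Labels).** *Let $\sigma$ be the identity, use no biases, and let $m_l\ge|S|$ for $1\le l\le R$. Place in the window any fixed labelled real patterns that are strictly separable by a hyperplane through the origin. At every maximizer of $\min_iy_i\langle P_\theta,x_i\rangle/\prod_l\|W_l\|$, every training point lies at distance $e^{-\kappa_*L+o(L)}$ from the decision boundary.*

## 7 Conclusion and Limitation

On long-range detection, training from positive weights makes convolutional layers align perfectly around a filter with a fixed mismatch. The mismatch compounds, and the robust radius falls exponentially with depth at every width. The same architecture contains robust solutions, and MLPs trained with weight decay find one.

**Limitation.** The results are asymptotic in depth. They assume a blank background and one output site, without pooling, strides, normalization or skip connections. The attack in Theorem 5.1 produces false positives. For signed initializations, we do not prove that training reaches a local minimizer or the margin required by Theorem 6.1. Arbitrary labels are covered only for linear networks.

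## A The Proof of Theorem 4.4

**Paths.** An *edge* $\mathsf e=(l,k,c,c')$ indexes the weight $\theta_{\mathsf e}=W_{l,k}(c,c')$, and $k$ is its *tap*. A *path* consists of channels $c_0,\dots,c_L$ and taps $k_1,\dots,k_L$. Its edges are $\mathsf e_l=(l,k_l,c_l,c_{l-1})$, and its *end* is $\sum_lk_l$. For an image $\bar x\ge0$, put
$$\Phi(\theta)=\langle P_\theta,\bar x\rangle=\sum_{\text{paths}}\bar x(\text{end})\prod_l\theta_{\mathsf e_l}.$$

Suppose that $\theta\ge0$, $\theta\ne0$, and $\partial_{\mathsf e}\Phi=\mu\theta_{\mathsf e}$ on all positive edges, where $\mu>0$. Since $\Phi$ is linear in each layer, $\Phi=\mu\|W_l\|^2>0$ for every $l$. The terms of the sum, divided by $\Phi$, form a distribution $\pi$ on paths, and
$$\pi(\text{the path uses }\mathsf e)=\theta_{\mathsf e}\,\partial_{\mathsf e}\Phi/\Phi=\theta_{\mathsf e}^2/\|W_l\|^2.\tag{1}$$

**Stationary points satisfy (1).** Take the error-weighted input $\bar x=\sum_i|\ell'(f(x_i))|\,x_i$, as in [1]. Blank images contribute nothing to weight gradients. If the layers above $l$ are nonnegative, then every backpropagated derivative of $F(x_i)$ in layer $l$ is nonnegative. Stationarity gives $\lambda W_l\ge0$. Downward induction yields $\theta\ge0$.

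Now let $\theta_{\mathsf e}>0$. A path contributing to $\partial_{\mathsf e}\langle P_\theta,x_i\rangle$ has positive weights and ends at a positive pixel, so all its units are strictly active. The choices of $\sigma'(0)$ are therefore irrelevant, and $\partial_{\mathsf e}\Phi=\lambda\theta_{\mathsf e}$. Rescale $\bar x$ to a convex combination of the $x_i$. Then (1) holds and $\Phi\ge\gamma$.

**Entropy.** Draw a path from $\pi$, with channel sequence $\mathbf c$ and tap sequence $\mathbf k$. Let $w_l$ be the random filter joining $c_{l-1}$ to $c_l$, and put $p_l=w_l^2/\|w_l\|_2^2$. By (1), $p_l$ is the conditional law of $k_l$ given $(c_{l-1},c_l)$. Hence
$$H(\mathbf k\mid\mathbf c)\le\sum_l\mathbb EH(p_l),\qquad\mathbb E\log\theta_{\mathsf e_l}=\mathbb E\big[\log\|w_l\|_2-\tfrac12H(p_l)\big].$$
The definition of $\pi$ gives $\log\Phi=H(\mathbf c,\mathbf k)+\sum_l\mathbb E\log\theta_{\mathsf e_l}+\mathbb E\log\bar x(\text{end})$. Therefore
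$$\log\Phi\le H(\mathbf c)+\sum_l\mathbb E\big[\log\|w_l\|_2+\tfrac12H(p_l)\big]+\log\|\bar x\|_\infty.\tag{2}$$
Also $\|P_\theta\|_1=\sum_{\mathbf c}\prod_l\|w_l\|_1$, so Jensen's inequality gives
$$\log\|P_\theta\|_1\ge H(\mathbf c)+\sum_l\mathbb E\log\|w_l\|_1.$$
Subtracting yields $\Phi/\|P_\theta\|_1\le\|\bar x\|_\infty e^{-\sum_l\kappa_l}$. Apply Lemma 4.1 and $\|P_\theta\|_1\le|\Lambda_L|^{1/2}\|P_\theta\|_2$. ∎

## B The Proof of Theorem 5.1

Take $L$ so large that the window lies in $\Lambda_{L-6}$. Then any three prescribed taps can be completed to a sequence ending at any given pixel of the window.

**Definition B.1.** Nonzero weights $\theta\ge0$ are *stable* if there are $\mu>0$ and $\bar x\ge0$, supported in the window, such that:

- (S1) $\nabla\Phi(\theta)=\mu\theta$;
- (S2) $v^\top\nabla^2\Phi(\theta)v\le\mu\|v\|^2$ for all $v\ge0$ supported on $\mathcal N=\{\mathsf e:\theta_{\mathsf e}=0\}$.

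**Lemma B.2.** *The limits in (b) and (c) exist. In all three cases, a nonzero $\theta$ is stable.*

*Proof.* Let $\tilde J$ be $J$ with $F(x)$ replaced by $\langle P_\theta,x\rangle$. It is analytic and equals $J$ when $\theta\ge0$.

*Case (a).* Suppose some weight is negative, and take one in the highest layer that has any. Raising it slightly decreases no $F(x_i)$ and strictly decreases the penalty. This is impossible, so $\theta\ge0$.

With $\bar x$ the error-weighted input, $\nabla_\theta\tilde J=\lambda\theta-\nabla\Phi$. It vanishes on positive edges. On $\mathcal N$ it is nonnegative by minimality and nonpositive by this formula. This proves (S1) with $\mu=\lambda$.

Since $\ell'<0$, it follows that $\partial_{\mathsf e}\langle P_\theta,x_i\rangle=0$ for all $i$ and all $\mathsf e\in\mathcal N$. For $v$ as in (S2),
$$\tilde J(\theta+tv,b)-\tilde J(\theta,b)=\tfrac{t^2}2\big(\lambda\|v\|^2-v^\top\nabla^2\Phi\,v\big)+O(t^3).$$
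Minimality gives (S2).

*An inequality for trajectories.* For $u\ge0$, let $u^\circ$ be $u$ with its coordinates in $\mathcal N$ set to zero. Let $A(u,\bar x)$ be the $\mathcal N\times\mathcal N$ block of $\nabla^2\Phi(u^\circ)$. It is symmetric, entrywise nonnegative and linear in $\bar x$. Since $\Phi$ has nonnegative coefficients,
$$(\nabla\Phi(u))_{\mathcal N}\ge A(u,\bar x)\,u_{\mathcal N}.\tag{3}$$

*Case (b).* The update is $\theta_{t+1}=(1-\eta\lambda)\theta_t+\eta\nabla\Phi_t(\theta_t)$, where $\Phi_t$ uses the current error-weighted input $\bar x_t$. It preserves strict positivity if $\eta\lambda<1$.

The function $\tilde J$ is coercive, because $\lambda>0$ and both labels occur. For small $\eta$, the iterates thus stay in the initial sublevel set, and each step lowers $\tilde J$ by at least $\frac\eta2\|\nabla\tilde J\|^2$. Bounded gradient iterates with this property on an analytic function converge to a critical point [21]. This gives (S1) with $\mu=\lambda$.

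If $\mathcal N$ is nonempty, let $\rho$ be the spectral radius of $A=A(\theta,\bar x)$, with eigenvector $q\ge0$. For any $\epsilon>0$, eventually $A(\theta_t,\bar x_t)\ge(1-\epsilon)A$ entrywise. By (3),
$$\langle q,(\theta_{t+1})_{\mathcal N}\rangle\ge\big(1-\eta\lambda+\eta(1-\epsilon)\rho\big)\langle q,(\theta_t)_{\mathcal N}\rangle.$$
These inner products are positive and tend to zero. Hence $\rho\le\lambda$, which gives (S2).

*Case (c).* Here $\tilde J=e^{-b}E(\theta)+n_0e^b$, with $E=\sum_ie^{-\langle P_\theta,x_i\rangle}$. As $\tilde J$ decreases, $b$ is bounded above, so $\int e^{-b}dt=\infty$. After a change of time, the weights follow the gradient flow of $E$ for all time.

All weights are nondecreasing. While $E\ge1$, each weight grows at rate at least $\min_i\partial_{\mathsf e}\langle P_{\theta(0)},x_i\rangle>0$. Thus eventually $E<1$.

For predictors that are homogeneous polynomials of degree $L$, the following is known once $E<1$. The norm $\|\theta(t)\|$ diverges, $\log(1/E)/\|\theta(t)\|^L$ is nondecreasing [5], and $u=\theta(t)/\|\theta(t)\|$ converges [6]. In particular, the limit $\theta$ has $\gamma>0$.

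Change time again by $ds=E\|\theta(t)\|^{L-2}dt$. Then
$$u'=\nabla\Phi_s(u)-\mu_su,\qquad\mu_s=L\Phi_s(u)=(\log\|\theta(t)\|)',$$
where $\Phi_s$ uses a convex combination $\bar x_s$ of the $x_i$. Since $\mu_s$ is bounded and the norm diverges, $s\to\infty$.

Choose $T\to\infty$ along a sequence for which $T^{-1}\int_0^T\bar x_s\,ds$ converges, with limit $\bar x$. Averaging the equation for $u'$ gives (S1), with $\mu=L\Phi(\theta)>0$. For $v$ as in (S2), inequality (3) and the AM–GM inequality give
$$\Big(\sum_{\mathsf e}v_{\mathsf e}^2\log u_{\mathsf e}\Big)'\ge\sum_{\mathsf e,\mathsf e'}A(u,\bar x_s)_{\mathsf e\mathsf e'}\,v_{\mathsf e}^2\frac{u_{\mathsf e'}}{u_{\mathsf e}}-\mu_s\|v\|^2\ge v^\top A(u,\bar x_s)v-\mu_s\|v\|^2.$$
The sum being differentiated is at most zero. Averaging over $[0,T]$ proves (S2). ∎

**Lemma B.3.** *For large $L$, stable weights have the form $W_{l,k}=w_ka_la_{l-1}^\top$, with $w>0$ and unit vectors $a_l\ge0$.*

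*Proof.* Say that a path *hits* if $\bar x(\text{end})>0$. Condition (S1) gives a *closure rule*: if all but at most one of the edges of a hitting path are positive, then all are. Indeed, the remaining edge has $\partial_{\mathsf e}\Phi>0$.

*Step 1: one channel sequence has all its taps positive.* Let $u$ be a signed coordinate vector of $\mathbb Z^d$. An edge with tap $k$ is *movable along $u$* if $k+u\in K$. It is *blocked along $u$* if, in addition, the moved edge has weight zero.

A hitting path has at least $(rL-u\cdot\text{end})/(2r)\ge\delta L$ edges movable along $u$, for a constant $\delta>0$. Let $B_u$ count its edges blocked along $u$.

Define $v_u\geq0$, supported on $\mathcal N$, by placing the weight of each blocked edge on its moved copy. By (1), $\mu\|v_u\|^2=\Phi\,\mathbb E_\pi B_u$. Moving two different edges of a path by $u$ and $-u$ preserves its end, so
$$v_u^\top\nabla^2\Phi\,v_{-u}\ge\Phi\,\mathbb E_\pi[B_uB_{-u}-L].$$
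The Hessian is entrywise nonnegative. Applying (S2) to $v_u+v_{-u}$ therefore gives
$$2\Phi\,\mathbb E_\pi[B_uB_{-u}-L]\le2\mu\big(\|v_u\|^2+\|v_{-u}\|^2\big)\le4L\Phi.$$
Summing over the $d$ axes, we find a path $\Gamma$ of positive probability with $\min(B_u,B_{-u})\le\sqrt{3dL}$ for every $u$.

Suppose $B_u$ is the smaller count. For large $L$, at least two edges of $\Gamma$ are movable and unblocked along $u$. Any move along $-u$ can be compensated on one of them, so closure gives $B_{-u}=0$. Reversing the roles gives $B_u=0$.

An arbitrary change of one tap can now be compensated by at most $2rd$ unit moves on distinct other edges. By closure, every edge between consecutive channels of $\Gamma$ is positive.

*Step 2: all edges between live channels are positive.* Call a channel *live* if it meets a positive edge. By (1), a live channel $c$ at level $l$ lies on a path $\Gamma'$ of positive probability.

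Keep the taps of $\Gamma'$, but replace its channels below level $l$ by those of $\Gamma$. Only the edge in layer $l$ is not known to be positive, so closure applies. Thus $c$ has a positive edge to the channel of $\Gamma$ at level $l-1$. The same holds at level $l+1$, whenever these levels exist.

Any edge between live channels can therefore be attached to the channels of $\Gamma$ by at most one positive edge at each end. Choose the remaining taps so that the path hits. Closure shows that the edge is positive. From now on we discard the channels that are not live.

*Step 3: rank one.* Fix a hidden level $l$. Let $i_c$ and $o_c$ be the vectors of incoming and outgoing weights of channel $c$. Then $\Phi=\sum_co_c^\top Gi_c$, where $G$ depends only on the other layers and is entrywise positive by Step 2.

By (S1), $Gi_c=\mu o_c$ and $G^\top o_c=\mu i_c$. Perron's theorem for $G^\top G$ shows that $(i_c,o_c)=a_l(c)\,(i,o)$ for common vectors $i,o$ and a positive unit vector $a_l$. Put $a_0=a_L=1$. The ratio $W_{l,k}(c,c')/(a_l(c)a_{l-1}(c'))$ then depends on neither $c$ nor $c'$. Call it $w_{l,k}$.

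*Step 4: one filter.* For weights of this form, $\Phi=\langle w_1*\dots*w_L,\bar x\rangle$. Fix $l\ne j$, let $Q$ be the convolution of the other filters, and put
$$M_{kk'}=\sum_zQ(z)\,\bar x(z+k+k').\tag{4}$$
This matrix is symmetric and entrywise positive. Condition (S1) gives $Mw_j=\mu w_l$ and $Mw_l=\mu w_j$. The positive eigenvector $w_l+w_j$ shows that $\mu$ is the Perron root. Hence $-\mu$ is not an eigenvalue, and $w_l-w_j=0$. ∎

**Lemma B.4.** *Uniformly over stable weights, $w/\|w\|_2\to w^*$ as $L\to\infty$.*

*Proof.* Normalize $\|w\|_2=1$. Under $\pi$, a tap sequence has probability proportional to $\bar x(\text{end})\prod_lw_{k_l}$. Let $N_k$ count its taps equal to $k$. By (1), $\mathbb EN_k=Lw_k^2$.

Let $N_{kk'}=N_k(N_{k'}-\mathbf 1_{\{k=k'\}})$ count ordered pairs of distinct layers with taps $k,k'$. If $k+k'=j+j'$, replacing such a pair by $j,j'$ preserves the end. Writing $\mathbf 1_k$ for a coordinate vector, we get for every function $g$
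$$w_jw_{j'}\,\mathbb E\big[N_{kk'}\,g(N-\mathbf 1_k-\mathbf 1_{k'})\big]=w_kw_{k'}\,\mathbb E\big[N_{jj'}\,g(N-\mathbf 1_j-\mathbf 1_{j'})\big].\tag{5}$$
Choose $g(N)=((N_k+2)(N_{k'}+2))^{-1/2}$. The expectation on the left is at most $\mathbb E\sqrt{N_kN_{k'}}\le Lw_kw_{k'}$. Therefore
$$\mathbb E\,\frac{N_{jj'}}{\sqrt{(N_k+2)(N_{k'}+2)}}\le L.\tag{6}$$

Take any sequence of stable weights with $L\to\infty$. Pass to a subsequence on which $w\to\bar w$ and $N/L$ converges in law to a random probability vector $\nu$. Then $\mathbb E\nu=\bar w^2$, and $\nu$ has mean $\alpha$ almost surely.

By (6), $\mathbb E\big[\nu_j\nu_{j'}/\sqrt{(\nu_k+\epsilon)(\nu_{k'}+\epsilon)}\big]\le1$ for every $\epsilon>0$. So, almost surely, $\nu_j\nu_{j'}>0$ implies $\nu_k\nu_{k'}>0$.

Let $u$ be a signed coordinate vector. Since $\alpha$ is interior, some $j'$ in the support of $\nu$ has $j'-u\in K$. If $j$ is in the support and $j+u\in K$, it follows that $j+u$ is in the support. Thus $\nu>0$ almost surely, and $\bar w>0$.

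Next use $g(N)=G(N/L)$ in (5), for any continuous $G$, and divide by $L^2$. In the limit,
$$\mathbb E\big[(\bar w_j\bar w_{j'}\nu_k\nu_{k'}-\bar w_k\bar w_{k'}\nu_j\nu_{j'})\,G(\nu)\big]=0.$$
Taking $G$ to be the expression in parentheses shows that it vanishes almost surely. So $\psi=\log(\nu/\bar w)$ satisfies $\psi_{j+u}-\psi_j=\psi_{k+u}-\psi_k$ whenever both sides are defined. Hence $\psi$ is affine on $K$.

Exactly one exponential tilt of $\bar w$ has mean $\alpha$, by strict convexity of the log-partition function. Thus $\nu$ is deterministic, and $\nu=\bar w^2$. Then $\psi=\log\bar w$ is affine and $\bar w^2$ has mean $\alpha$. This means $\bar w=w^*$. ∎

**Completion of the proof.** At positive inputs, the Jacobian of a block of $j$ layers is convolution with $j$ copies of $w$, tensored with a rank-one matrix of norm one. Its operator norm is $\|w\|_1^j$. So all co-correlations equal one, and items 1 and 2 follow.

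Note that $\log Z-\tau\cdot\alpha=H_*/2$. For any nonnegative filters $\omega_l$ of unit Euclidean norm and any $z$ in the window, Cauchy–Schwarz gives
$$(\omega_1*\dots*\omega_L)(z)\le e^{-\tau\cdot z}\prod_l\sum_k\omega_{l,k}e^{\tau\cdot k}\le e^{-\tau\cdot z}Z^L=e^{LH_*/2+O(1)}.\tag{7}$$

Items 3 and 4 are invariant under scaling, so let $\|w\|_2=1$. Fix a probability vector $p>0$, and let $z=L\sum_kkp_k+O(1)$ be a lattice point. Rounding $Lp$ and making $O(1)$ unit moves gives tap counts $Lp+O(1)$ with end $z$. Counting their orderings by Stirling's formula and using Lemma B.4,
$$\log P_\theta(z)\ge L\Big(H(p)+\sum_kp_k\log w_k^*\Big)-o(L).$$
With $p=p^*$, this and (7) give $P_\theta=e^{LH_*/2+o(L)}$ throughout the window. With $p=w^*/\|w^*\|_1$, it gives
$$\|w^*\|_1^L\,e^{-o(L)}\le P_\theta(\lfloor\beta L\rfloor)\le\|P_\theta\|_2\le\|w\|_1^L=\|w^*\|_1^L\,e^{o(L)}.$$
Since $\kappa_*=\log\|w^*\|_1-H_*/2$, item 4 follows, and Lemma 4.1 gives item 3. ∎

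## C The Proofs of Propositions 5.2 and 5.3

**Proposition 5.2.** With $M\geq0$ as in (4), the updates are
$$u^+=(1-\eta\lambda)u+\eta Mv,\qquad v^+=(1-\eta\lambda)v+\eta Mu.$$
They preserve the pair of inequalities $u\le Cv$ and $v\le Cu$. ∎

**Proposition 5.3.** The arguments for nonnegativity and (S1) in Lemma B.2, and the proof of Lemma 4.1, apply unchanged. Put $\bar h_l=W_l\cdots W_1\bar x$ and $g_l=(W_L\cdots W_{l+1})^\top$. Then $\lambda W_l=g_l\bar h_{l-1}^\top$, so $\bar h_l$ is a positive multiple of $g_l$. The layers are thus aligned and of rank one, and $P_\theta$ is a positive multiple of $\bar x$.

An example $x_i$ with the smallest output has the largest coefficient $\zeta=|\ell'(f(x_i))|$ in $\bar x$. Hence
$$\frac\gamma{\|P_\theta\|_2}=\frac{\langle\bar x,x_i\rangle}{\|\bar x\|_2}\ge\frac{\zeta\|\xi_i\|_2^2}{\zeta\sum_j\|\xi_j\|_2}.$$
Apply Lemma 4.1. ∎

## D The Proof of Theorem 6.1

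Define single-channel weights $\omega_{l,k}=\|W_{l,k}\|_F$. Induction over layers gives
$$|f(x)-f(0)|\le\langle P_\omega,|x|\rangle.\tag{8}$$
This also holds with hidden biases or the identity activation. Together with (7), it bounds the normalized margin by $e^{LH_*/2+O(1)}$. Using $w^*$ in every layer attains $e^{LH_*/2-o(L)}$, by the count at the end of Appendix B.

Now take a stationary point, and scale it so that $\|W_l\|=1$. In the notation of Appendix A, $\mathbb E\log\|w_l\|_2=-\frac12H(c_{l-1},c_l)$. The pairs $(c_{l-1},c_l)$ with odd $l$ determine $\mathbf c$, and so do those with even $l$. Hence $H(\mathbf c)\le\frac12\sum_lH(c_{l-1},c_l)$. Inequality (2) and the margin assumption give
$$\sum_l\mathbb EH(p_l)\ge L(H_*-2\epsilon)-O(1).$$
The expected means of the $p_l$ sum to the expected end of the path, which is $\alpha L+O(1)$. Since $\log p^*$ is affine,
$$\sum_l\mathbb E\,\mathrm{KL}(p_l\,\|\,p^*)=LH_*-\sum_l\mathbb EH(p_l)+O(1)\le2\epsilon L+O(1).$$
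Pinsker's and Jensen's inequalities give $L^{-1}\sum_l\mathbb E\|p_l-p^*\|_1\le2\sqrt\epsilon+o(1)$.

The function $\kappa$ is nonnegative everywhere and smooth near $p^*$. So $\kappa(p)\ge\kappa_*-\frac C2\|p-p^*\|_1$ for all $p$, with a suitable constant $C$. Apply Theorem 4.4. ∎

## E The Proof of Theorem 6.2

The claim is trivial if $\theta=0$. Otherwise define $\omega$ as in Appendix D, so that $\|\omega\|=\|\theta\|$. Every example has $yx=|x|$. By (8), the affine predictor $f(0)+\langle P_\omega,\cdot\rangle$ has at least the margin of $f$ on each example.

Every single-channel affine network can be realized on the training set by a ReLU network with the same weights and large hidden biases. Global optimality and strict monotonicity of $\ell$ therefore imply two facts:

- $f(x)=f(0)+\langle P_\omega,x\rangle$ on the training set;
- $\omega$ minimizes $\sum\ell(\langle P_\omega,|x|\rangle+yf(0))+\frac\lambda2\|\omega\|^2$.

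As in case (a) of Lemma B.2, $\omega$ is stable. Its filters thus equal one $w>0$, with $w/\|w\|_2=w^*+o(1)$.

For an example $x$, define $t_0=x$ and $t_l(z)=\sum_kw_kt_{l-1}(z+k)$. Let $\Delta_l(z)$ and $\Delta_l'(z)$ be the changes in activation and preactivation between the inputs $0$ and $x$, with $\Delta_L=\Delta'_L$. Then
$$\|\Delta_l(z)\|\le\|\Delta_l'(z)\|\le\sum_k\|W_{l,k}\Delta_{l-1}(z+k)\|\le\sum_kw_k\|\Delta_{l-1}(z+k)\|\le|t_l(z)|.$$
Equality holds at the output. Since $w>0$, it holds throughout, for every $l$ and every $z\in\Lambda_{L-l}$. In particular $\Delta_l=\Delta_l'$ there, because $\sigma$ is nondecreasing and 1-Lipschitz.

We claim that $\Delta_l(z)=t_l(z)a_l$ at these sites, for a unit vector $a_l$ common to all examples. This holds for $l=0$ with $a_0=1$. Suppose it holds for $l-1$, and take the example that is positive on a patch $z_0+K$. Choose $z\in\Lambda_{L-l}\cap(z_0+\Lambda_{l-1})$. All the numbers $t_{l-1}(z+k)$ are positive, so equality forces $W_{l,k}a_{l-1}=w_ka_l$ for one unit vector $a_l$. This proves the claim, and the first fact above gives $a_L=1$.

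Let $u_l$ be the preactivation at hidden level $l$ on the blank input. It does not depend on the site. The set
$$I_l=\{t:\sigma(u_l+ta_l)=\sigma(u_l)+ta_l\}$$
is an interval containing $0$ and every $t_l(z)$ with $z\in\Lambda_{L-l}$.

Take examples $x^+,x^-$ with labels $+1,-1$. Put $A^\pm=\langle P_\omega,|x^\pm|\rangle$ and $g=\|w\|_1$. Since $A^\pm\le g^{L-l}\max_{z\in\Lambda_{L-l}}|t_l^\pm(z)|$, both $A^+g^{l-L}$ and $-A^-g^{l-L}$ lie in $I_l$. Consider the inputs
$$x^-+A^+g^{-L}\mathbf 1_{\Lambda_L}\qquad\text{and}\qquad x^+-A^-g^{-L}\mathbf 1_{\Lambda_L}.$$
By induction, at each level their coefficient along $a_l$ is a sum of two elements of $I_l$ with opposite signs. It therefore lies in $I_l$, and both inputs propagate linearly. Both outputs equal $f(0)+A^+-A^-$. By (7), the perturbations have norm $|\Lambda_L|^{1/2}A^\pm g^{-L}\le e^{-\kappa_*L+o(L)}$. ∎

## F The Proof of Theorem 6.3

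**The optimal margin is $e^{LH_*/2+o(L)}$.** The upper bound follows from (7) and (8).

For the lower bound, the first $R+1$ layers can implement any filter $B$ on $S$ with norm product $O(\|B\|_2)$. Use one chain of shifts for each point of $S$, and then sum the channels. Give the remaining $N=L-R-1$ layers the filter $w^*$.

Let $q$ be the law of a sum of $N$ independent draws from $p^*$. Since $w_k^*=Ze^{-\tau\cdot k}p_k^*$, for $z\in S$ we have
$$P_\theta(D+z)=Z^Ne^{-\tau\cdot(D+z)}\sum_{z'\in S}T_{zz'}\,e^{\tau\cdot z'}B(z'),\qquad T_{zz'}=q(D+z-z').$$
It suffices to show $\|T^{-1}\|\le L^{O(1)}$. Indeed, some $B$ of polynomial norm then makes $P_\theta$ equal, on the window, to $e^{LH_*/2}$ times a fixed separator.

Let $\chi$ be the characteristic function of $p^*$. For a real unit vector $v$ on $S$ with Fourier transform $\hat v$,
$$v^\top Tv=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\hat v(\vartheta)|^2\operatorname{Re}\big[\chi(\vartheta)^Ne^{-iD\cdot\vartheta}\big]\,d\vartheta.$$
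For $|\vartheta|\le L^{-2/5}$, the bracket has argument $O(|\vartheta|+L|\vartheta|^3)=o(1)$. Its real part is therefore positive there, and exceeds a positive constant for $|\vartheta|\le L^{-1/2}$. For $|\vartheta|>L^{-2/5}$, its modulus is at most $e^{-cL^{1/5}}$, because $p^*$ has full support.

The Taylor coefficients of $\hat v$ up to a fixed order determine $v$. Equivalence of norms thus gives $\int_{|\vartheta|\le L^{-1/2}}|\hat v|^2\ge L^{-O(1)}$, uniformly in $v$. Hence $v^\top Tv\ge L^{-O(1)}$, as required.

**The norm of an optimal filter.** Take a maximizer, normalized so that $\|W_l\|=1$. For $\zeta\in\mathbb C^d$, put
$$\hat W_l(\zeta)=\sum_kW_{l,k}e^{\zeta\cdot k},\qquad\hat P(\zeta)=\hat W_L(\zeta)\cdots\hat W_1(\zeta)=\sum_zP_\theta(z)e^{\zeta\cdot z}.$$
Some $z$ in the window has $|P_\theta(z)|\ge e^{LH_*/2-o(L)}$. By Fourier inversion, some real $\vartheta$ has $|\hat P(\tau+i\vartheta)|\ge Z^Le^{-o(L)}$.

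Each factor has Frobenius norm at most $Z$, by Cauchy–Schwarz. So in all but $o(L)$ layers this inequality is tight up to $o(1)$. In those layers, uniformly,
$$W_{l,k}=A_l\,w_k^*e^{-i\vartheta\cdot k}+o(1),\qquad A_l=\hat W_l(\tau+i\vartheta)/Z,\qquad\|A_l\|_F\le1.\tag{9}$$
It follows that $\|P_\theta\|_1\le\prod_l\sum_k\|W_{l,k}\|_F\le\|w^*\|_1^Le^{o(L)}$.

For the reverse inequality, let $g(s)=\sum_kw_k^*e^{s\tau\cdot k}$, so that $g(0)=\|w^*\|_1$ and $g(1)=Z$. For small fixed $\delta>0$, $g$ has no zero on the rectangle $0\le\operatorname{Re}s\le2$, $|\operatorname{Im}s|\le\delta$. On this rectangle,
$$U(s)=L^{-1}\log|\hat P(s\tau+i\vartheta)|-\log|g(s)|$$
is subharmonic. By (9), $U\le o(1)$ uniformly, while $U(1)\ge-o(1)$.

A subharmonic function is at most the average of its boundary values under harmonic measure. Seen from $1$, the left side of the rectangle has positive harmonic measure, independent of $L$. Hence $U(s)\ge-o(1)$ at some point of that side. There $s\tau+i\vartheta$ is purely imaginary, so
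$$\|P_\theta\|_1\ge|\hat P(s\tau+i\vartheta)|\ge\Big(\min_{|t|\le\delta}|g(it)|\Big)^Le^{-o(L)}.$$
Let $L\to\infty$ and then $\delta\to0$. Since $|\Lambda_L|$ is polynomial in $L$, we obtain $\|P_\theta\|_2=\|w^*\|_1^Le^{o(L)}$.

Finally, optimality and (7) give $y_i\langle P_\theta,x_i\rangle=e^{LH_*/2+o(L)}$ for every $i$. Dividing by $\|P_\theta\|_2$ gives the distance $e^{-\kappa_*L+o(L)}$. ∎
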